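# The Exact Power of Clusters under Limited Data: Sharp Exponents for Offline Clustering of Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline clustering of bandits, a learner serves a test user from the fixed logs of $U$ users, some of whom share that user's preferences. Existing guarantees reach the rate of an oracle that knows the clusters when every log is long enough to identify them. We determine what shorter logs are worth. With dimension $d$, cluster gap $\gamma$ and action regularity $\lambda$, the transition occurs at $n=k\sqrt{2d\log U}/(\lambda\gamma^2)$ samples per user, for constant $k$. If $\log^3U\le d\le U^{o(1)}$, $\gamma\to0$, and the test user's cluster has size $U^\alpha$, we prove that the minimax suboptimality is $(\lambda n\,U^{\mathcal E(k,\alpha)+o(1)})^{-1/2}$. The exponent $\mathcal E$ is given by an explicit obstacle problem in the complex plane, and it yields a sharp threshold for data sufficiency. Our algorithm, Off-SPOOL, approaches this exponent in polynomial time without knowing the gap, the cluster sizes or the noise distribution. It uses weights of both signs to cancel the bias from heterogeneous users. For large clusters and small $k$, its exponent is $\Theta(\sqrt k)$, whereas selecting neighbors and averaging them gives only $O(k)$.

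## 1 Introduction

Clustering of bandits (Gentile et al., 2014) improves decisions by sharing data among users with the same preferences. Liu et al. (2025a) introduced its offline version, Off-ClusBand. Their algorithm Off-CLUB attains the oracle rate when each user has on the order of $d\log U/(\lambda\gamma^2)$ samples. For shorter logs they propose Off-C$^2$LUB, which pools the users that pass a similarity test and trades noise against bias. Their lower bound is the oracle rate. This leaves open how much data is needed, and whether that tradeoff is the best possible.

These questions pose a **challenge of precision**. As we show, the suboptimality falls from the single-user rate to the oracle rate while $n$ stays of the order
$$n_0=\frac{\sqrt{2d\log U}}{\lambda\gamma^2}.$$
In this window, a constant factor in $n$ changes the suboptimality by a power of $U$. An analysis therefore has to track the constants. It also has to account for the polynomially many users that a similarity test misclassifies.

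We solve the problem in this window at the level of exponents. If $n=kn_0$ and the cluster has $U^\alpha$ users, the dataset is worth exactly $U^{\mathcal E(k,\alpha)+o(1)}$ correctly identified users. Table 1 summarizes the consequences.

**Table 1.** Samples per user, in units of $n_0$, needed for the oracle exponent. The last column gives the exponent when $\alpha=1$ and $k\to0$.

| Method | Large cluster, $\alpha=1$ | Small cluster, $\alpha<1-8/\pi^2$ | Exponent |
|---|---|---|---|
| Guarantee for Off-CLUB | order $\sqrt{d\log U}$ | order $\sqrt{d\log U}$ | not covered |
| Ideal neighbor pooling | at least $1$ | at least $\sqrt{2-\alpha}$ | $O(k)$ |
| **Minimax, and Off-SPOOL** | sharp, in $[1/5,\,2/\pi]$ | exactly $\sqrt{2-2\alpha}$ | $\Theta(\sqrt k)$ |

**Contributions.** (i) In Section 4 we design Off-SPOOL. It comes within any fixed $\varepsilon$ of the exponent $\mathcal E$ in polynomial time (Theorem 4.3). It needs no estimate of $\gamma$, so an unknown gap costs nothing in the exponent.

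(ii) In Section 5.1 we prove a matching lower bound for all algorithms (Theorem 5.1). It applies even when the test user's cluster contains 99% of the users.

(iii) In Section 5.2 we evaluate the exponent, in closed form for small clusters and within a factor of $1.8$ for large ones (Theorem 5.3). We also show that neighbor pooling loses a power of $U$, even if it is told the true cluster center (Proposition 5.4).

## 2 Related Works

**Clustering of Bandits and Multi-Task Learning.** Online methods collect data until the clusters can be recovered (Gentile et al., 2014; Li et al., 2025). The offline methods of Liu et al. (2025a,b) pool users selected by confidence tests. Duan and Wang (2023) share information through penalization. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases, including the elimination of well-separated sources. Marienwald et al. (2021) exploit the fact that testing whether two means are close costs $\sqrt d$ rather than $d$. The factor $\sqrt d$ in $n_0$ reflects this known phenomenon. Our contribution is the exact exponent at that scale.

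**Estimation under Mean-Shift Contamination.** After least squares, heterogeneous users resemble outliers with shifted means. Without a gap, a constant fraction of such outliers forces logarithmic rates under Gaussian noise (Carpentier et al., 2021; Kotekal and Gao, 2025). Diakonikolas et al. (2026) treat other base distributions. The preprint *Local Latent Recovery* (2026) obtains near-polynomial rates for Gaussian mixtures with an isolated atom in a known window. We consider growing dimension and critical separation, where the rates are polynomial with a continuously varying exponent.

**Polynomial and Complex-Analytic Methods.** Unbiased estimation of approximating polynomials is a standard technique (Cai and Low, 2011). Its use by Carpentier et al. (2021) against one-sided contamination is the closest precedent for our weights. Our lower bound uses the duality between two-point bounds and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Polyanskiy et al. (2017) combined this duality with complex analysis to find exponents for population recovery.

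## 3 Problem Formulation

There are $U$ users with preference vectors $\theta_u\in\mathbb R^d$, $\|\theta_u\|\le1$. Any two of these vectors are either equal or at distance at least $\gamma$. The number of clusters is unrestricted. The test user $u_{\rm test}$ has vector $\theta^*$, shared by at least $m$ users. We call these users *members* and the others *outsiders*.

Each user has at least $n$ samples $(a_u^i,r_u^i)$, with $r_u^i=\langle\theta_u,a_u^i\rangle+\xi_u^i$.

**Assumption 3.1 (Action Regularity).** The actions satisfy $\|a_u^i\|\le1$ and
$$\mathbb E[a_u^i(a_u^i)^\top\mid a_u^1,\dots,a_u^{i-1}]\succeq\lambda I$$
for a known $\lambda\in(0,1/d]$. Given all actions, the noises are independent, centered and 1-subgaussian.

The action and noise distributions are unknown and may differ across users. This includes the i.i.d. action model of Liu et al. (2025a). It excludes logging policies that react to rewards.

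Given a finite set $\mathcal A_{\rm test}$ in the unit ball, an algorithm selects $\hat a\in\mathcal A_{\rm test}$ and incurs
$$\mathrm{SubOpt}=\max_{a\in\mathcal A_{\rm test}}\langle\theta^*,a-\hat a\rangle .$$
The *minimax suboptimality* $\mathfrak R$ is the infimum of all $r$ for which some algorithm has $\mathbb P(\mathrm{SubOpt}>r)\le1/4$ on every instance.

**Assumption 3.2 (Critical Regime).** Let $L=\log U$. As $U\to\infty$,
$$L^3\le d\le U^{o(1)},\qquad\gamma\to0,\qquad m=U^{\alpha+o(1)}\le0.99U,\qquad n/n_0\to k,$$
where $\alpha\in(0,1]$ and $k\in(0,\infty)$.

In this regime $\lambda n/L^2\to\infty$. A user with $n$ samples has a confidence radius of order at least $\sqrt{d/(\lambda n)}\gg\gamma$ in Off-C$^2$LUB. With threshold $\hat\gamma\le\gamma$, that algorithm connects no such users.

**Definition 3.3 (Cluster Exponent).** For $z\in\mathbb C$, let
$$\psi_{k,\alpha}(z)=1+\min\{\operatorname{dist}(z,[k,\infty))^2,\ 1-\alpha+|z|^2\}.$$
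A subharmonic function $h$ on $\mathbb C$ is *admissible* if $h\le\psi_{k,\alpha}$ everywhere and $h\le0$ on $[k,\infty)$. Define
$$V(k,\alpha)=\sup_{h\text{ admissible}}h(0),\qquad\mathcal E(k,\alpha)=\big(V(k,\alpha)-2(1-\alpha)\big)_+ .$$

**Lemma 3.4 (Basic Properties).** The function $\mathcal E$ is uniformly continuous and nondecreasing in $k$. It satisfies $0\le\mathcal E\le\alpha$, with $\mathcal E=\alpha$ when $k^2\ge2-\alpha$. Moreover, $V\le\sqrt{5k}$ for $k<1/\sqrt3$.

**Remark 3.5 (Interpretation of Definition 3.3).** Rescale squared distances from $\theta^*$ so that members lie at $0$ and outsiders lie in $[k,\infty)$. Give a user at position $s$ the expected weight $g(s)$, and write $|g|^2=U^h$. The condition on $[k,\infty)$ limits the bias from outsiders. The second moment of an unbiased estimate of $g(s)$ is governed by $\sup_z|g(z)|^2U^{-|z-s|^2}$. The two branches of $\psi$ thus limit the noise from outsiders and from members. The value $h(0)$ measures the largest signal compatible with all three limits.

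## 4 Algorithm for Limited Data: Off-SPOOL

### 4.1 Algorithm 1: Off-SPOOL

Offline Signed Pooling (Off-SPOOL) has one accuracy parameter $\eta\in(0,1/20]$. Constants in this section and its proofs may depend on $\eta$. Set
$$\sigma^2=\frac1{(1-2\eta)\lambda n},\qquad\Delta=\sigma^2\sqrt{2dL},\qquad K=\lceil12/\eta^2\rceil .$$
Let $\mathcal G$ be the set of pairs $(\kappa,\beta)\in(0,2]\times(0,1)$ of multiples of $\eta$ with $\mathcal E(\kappa,\beta)\ge8\eta$. Each pair is a guess for $(k,\alpha)$. Let $C_0\ge1$ be the constant in (3) below, and let $R=4C_0+4$.

**Lemma 4.1 (Weight Polynomials).** There are constants $C_1$ and $s_0\in(0,1)$ with the following property. For $(\kappa,\beta)\in\mathcal G$ and large $U$, put $I=[\kappa/(1-7\eta),R]$. One can compute in polynomial time a real polynomial $g=g_{\kappa,\beta}$ of degree at most $C_1L$ such that, for all $w\in\mathbb C$,
$$\begin{aligned}
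&|g(s)|^2\ge U^{V(\kappa,\beta)-\eta},&&|g(s+w)|^2\le U^{2-\beta+\eta+(1-6\eta)|w|^2}&&\text{for }s\in[-s_0,s_0],\\
&|g(s)|^2\le U^{\eta},&&|g(s+w)|^2\le U^{1+\eta+(1-6\eta)|w|^2}&&\text{for }s\in I.
\end{aligned}$$

**Input and Initialization.** Let $B=\lceil(2C_1+1)^2L/\eta\rceil$. From each log, take two parts of size $\lfloor\eta n/2\rfloor$ and $B$ parts of size $\lfloor(1-\eta)n/B\rfloor$, all disjoint. Ordinary least squares on these parts gives estimates $Y_u,Y_u'$ and $X_u^1,\dots,X_u^B$.

Write a polynomial of degree at most $B$ as $f(\theta)=\sum_jf_j(\theta,\dots,\theta)$, where $f_j$ is a symmetric $j$-linear form. Its U-statistic is
$$\hat f_u=\sum_j\ \operatorname*{average}_{b_1,\dots,b_j\text{ distinct}}f_j(X_u^{b_1},\dots,X_u^{b_j}).$$
It is unbiased for $f(\theta_u)$ whatever the noise distribution.

> **Subroutine** $\mathrm{Pool}(\mathcal S,c,q,\kappa,\beta)$
>
> 1. Define $s(\theta)=(\|\theta-c\|^2-q)/\Delta$, $G(\theta)=g_{\kappa,\beta}(s(\theta))$ and $H(\theta)=\theta\,G(\theta)$.
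> 2. Keep each $u\in\mathcal S$ with $\hat s_u:=(\langle Y_u-c,Y_u'-c\rangle-q)/\Delta\le C_0+2$.
> 3. Compute $S_G=\sum\hat G_u$ and $S_H=\sum\hat H_u$ over the kept users.
> 4. If $|S_G|\ge U^{1+\mathcal E(\kappa,\beta)/2-\eta}$, return the ball with center $S_H/S_G$ and radius $\sigma U^{3\eta-\mathcal E(\kappa,\beta)/2}$. Otherwise return nothing.

> **Algorithm 1: Off-SPOOL**
>
> 1. Assign each non-test user independently and uniformly to one of $\mathcal S_0,\mathcal S_1,\mathcal S_2$.
>
> *Anchor Phase*
>
> 2. Run $\mathrm{Pool}(\mathcal S_1,c,q,\kappa,\beta)$ for every average $c$ of $Y_u$ over $K$ distinct users in $\mathcal S_0$, every $q\in\sigma^2\{0,\dots,\lfloor\eta d\rfloor\}$ and every $(\kappa,\beta)\in\mathcal G$.
> 3. Among the origin and the centers of the returned balls, let $\hat c$ be the point closest to $Y_{u_{\rm test}}$.
>
> *Pooling Phase*
>
> 4. Start a list with the ball of center $Y_{u_{\rm test}}$ and radius $\sigma U^\eta$. Append the outputs of $\mathrm{Pool}(\mathcal S_2,\hat c,0,\kappa,\beta)$ for $(\kappa,\beta)\in\mathcal G$, in increasing order of $\kappa$.
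> 5. Take the longest initial segment whose balls intersect pairwise. Let $\hat\theta$ be the center of its smallest ball.
>
> *Decision Phase*
>
> 6. Select $\hat a\in\arg\max_{a\in\mathcal A_{\rm test}}\langle\hat\theta,a\rangle$.

**Anchor Phase.** The test user's own estimate is too noisy to serve as a center. This phase builds a polynomial-size list that contains an accurate center. Choosing from the list then costs $\sigma\sqrt L$ in error, rather than $\sigma\sqrt d$.

**Pooling Phase.** The test in Pool is needed only to remove distant outsiders. Nearby outsiders may remain, and the polynomial cancels their contribution. Step 5 is a version of Lepski's method. It works because guesses that underestimate the gap come first and return only correct balls.

### 4.2 Upper Bound for Off-SPOOL

Appendix A.4 shows that, with probability $1-o(1)$, the actions are such that for every user
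$$\operatorname{Cov}(X_u^b)\preceq B\sigma^2I,\qquad Y_u-\theta_u\text{ and }Y_u'-\theta_u\text{ have subgaussian variance proxy }3\sigma^2/\eta. \tag{1}$$
Given the actions, all these estimates are independent and unbiased.

**Lemma 4.2 (Guarantee for Pool).** Fix actions satisfying (1), a set $\mathcal S$ with $m'$ members, a point $c$, and $q\in[0,\eta d\sigma^2]$. Suppose that $|s(\theta^*)|\le s_0$ and that $s(\theta_u)\ge\kappa/(1-7\eta)$ for all outsiders. Then, with probability $1-o(1)$:

1. any returned ball contains $\theta^*$;
2. a ball is returned if $m'\ge U^\beta$.

**Theorem 4.3 (Upper Bound).** For every $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$, such that under Assumptions 3.1 and 3.2 Off-SPOOL satisfies
$$\mathrm{SubOpt}\le\big(\lambda n\,U^{\mathcal E(k,\alpha)-\varepsilon}\big)^{-1/2}$$
with probability $1-o(1)$, uniformly over instances. It does not use $\gamma$ or $m$. For fixed $\varepsilon$, its number of arithmetic operations is polynomial in the input size.

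## 5 Lower Bound and Optimality

### 5.1 Lower Bound for the Off-ClusBand Problem

**Theorem 5.1 (Lower Bound).** Under Assumption 3.2, fix $\varepsilon>0$ and let $U$ be large. For every algorithm there is an instance on which
$$\mathbb P\Big(\mathrm{SubOpt}\ge\big(\lambda n\,U^{\mathcal E(k,\alpha)+\varepsilon}\big)^{-1/2}\Big)\ge0.45 .$$
The instance has Gaussian noise, i.i.d. actions from a common distribution, and two test actions. The algorithm may know $\gamma$ and $m$.

Combining the two theorems gives our main result.

**Corollary 5.2 (Exact Power of Clusters).** Under Assumptions 3.1 and 3.2,
$$\boxed{\ \mathfrak R=\big(\lambda n\,U^{\mathcal E(k,\alpha)+o(1)}\big)^{-1/2}.\ }$$
Let $k^*(\alpha)=\min\{k:\mathcal E(k,\alpha)=\alpha\}$. If $k\ge k^*(\alpha)$, then $\mathfrak R$ equals the oracle rate $\sqrt{d/(\lambda nm)}$ up to a factor $U^{o(1)}$. If $k<k^*(\alpha)$, then $\mathfrak R$ exceeds it by a power of $U$.

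### 5.2 Values of the Exponent and Comparison with Pooling

**Theorem 5.3 (Explicit Exponents).** For all $\alpha$, we have $\sqrt{2-2\alpha}\le k^*(\alpha)\le\sqrt{2-\alpha}$. In addition:

(a) For large clusters,
$$\min\{1,\sqrt{\pi k/2}\}\le\mathcal E(k,1)\le\min\{1,\sqrt{5k}\}.$$
In particular, $1/5\le k^*(1)\le2/\pi$.

(b) For $\alpha<1-8/\pi^2$,
$$\mathcal E(k,\alpha)=\left(\alpha-\frac{(2-2\alpha-k^2)_+^2}{8k^2}\right)_+ .$$
The threshold is then $n=(2+o(1))\sqrt{d\log(U/m)}/(\lambda\gamma^2)$.

For comparison, we define an idealized form of neighbor pooling. Let $X_u,X_u'\sim N(\theta_u,I/(\lambda n))$ be independent. *Ideal pooling* with a deterministic radius $\varrho$ averages $X_u$ over the test user and all users with $\|X_u'-\theta^*\|\le\varrho$. It therefore selects neighbors using the true center and a free second dataset.

**Proposition 5.4 (Limit of Neighbor Pooling).** There are instances on which, for every choice of radii, ideal pooling has estimation error at least $(\lambda n\,U^{\mathcal E_{\rm pool}+o(1)})^{-1/2}$ with probability $1-o(1)$, where
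$$\mathcal E_{\rm pool}(k,\alpha)=\max_{b\ge0}\big(\min\{\alpha-b^2/2,\ 2\alpha-2+k^2+2kb\}\big)_+ .$$
This exponent equals $\alpha$ only if $k^2\ge2-\alpha$. For every $k\in(0,1)$,
$$\mathcal E_{\rm pool}(k,1)=2k\sqrt{2+2k^2}-3k^2<\mathcal E(k,1).$$

**Remark 5.5 (Analysis of the Noise–Bias Tradeoff).** A radius that retains half of the members also admits $U^{1-k^2/2+o(1)}$ outsiders at distance $\gamma$. To reach the oracle exponent, pooling needs this number to be at most about $\sqrt m$. In the range of Theorem 5.3(b), the optimal algorithm tolerates about $m$ of them. For large clusters, signed weights still help, but Theorem 5.3(a) shows that a polynomial loss remains when $k<1/5$. The exponent in (b) becomes positive at $k=\sqrt2(1-\sqrt\alpha)$, which is the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004).

## 6 Conclusion

We have determined the minimax exponent of Off-ClusBand throughout its critical window. It is approached by a polynomial-time algorithm that adapts to both the gap and the cluster size. The results are asymptotic: the factor $U^{o(1)}$ absorbs powers of $d$, and the degree of the running time grows as $\varepsilon$ decreases. Open problems include a closed form for $k^*(1)$, dimensions polynomial in $U$, and logging policies that react to rewards.

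## A Detailed Proofs

Throughout, $z=x+iy$.

### A.1 Proof of Lemma 3.4

Let $k\le k'$. A function admissible for $k$ is admissible for $k'$. If $h$ is admissible for $k'$, then $(k/k')^2h(k'z/k)$ is admissible for $k$. Hence
$$V(k,\alpha)\le V(k',\alpha)\le(k'/k)^2V(k,\alpha).$$
Subtracting a constant from $h$ shows that $V$ is 1-Lipschitz in $\alpha$. Also $0\le V\le\psi(0)\le2-\alpha$.

Suppose $k^2\ge2-\alpha$. The function $h=2-\alpha+y^2-x_+^2$ is subharmonic and nonpositive on $[k,\infty)$. It lies below $\psi$ because $x_+^2+(k-x)_+^2\ge k^2/2\ge1-\alpha$. Thus $V=2-\alpha$.

Finally, an admissible function is at most $4/3$ on the disc $|z-k|\le1/\sqrt3$. For $k<1/\sqrt3$, Lemma B.1 gives
$$V\le\frac{16}{3\pi}3^{1/4}\sqrt k\le\sqrt{5k}.$$
Together these bounds imply uniform continuity. ∎

### A.2 Proof of Lemma 4.1

Put $\epsilon=\eta/10$, $\vartheta=1-7\eta$ and $V=V(\kappa,\beta)$.

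**Smoothing.** Take $h$ admissible for $(\kappa,\beta)$ with $h(0)\ge V-\epsilon$. Convolve $z\mapsto h(\vartheta z)$ with a smooth radial probability density of sufficiently small support. The result $h_1$ is smooth and subharmonic, with $h_1(0)\ge V-\epsilon$. For $s\in I$ and $z\in\mathbb C$, it satisfies
$$h_1(s)\le\epsilon,\qquad h_1(z)\le1+\epsilon+\vartheta^2|z-s|^2,\qquad h_1(z)\le2-\beta+\epsilon+\vartheta^2|z|^2. \tag{2}$$
The first bound uses upper semicontinuity of $h$ and compactness of $I$.

**Discretization.** This step is a form of the approximation theorem of Bremermann (1956). Fix a large constant $R'>eR$. On $|z|<R'+1$, the Riesz decomposition gives
$$h_1(z)=\int\log|z-w|\,d\mu(w)+\operatorname{Re}\phi(z),$$
where $\phi$ is holomorphic and $\mu$ has bounded density and bounded support.

Draw $w_1,\dots,w_N$ independently from $\mu/\|\mu\|$. Set $t=\|\mu\|/N$ and $f(z)=e^{\phi(z)/t}\prod_i(z-w_i)$. If $\mu=0$, take $t=1$ and $f=e^\phi$ instead.

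The kernel $\log\max(|z-w|,\delta)$ is Lipschitz, dominates $\log|z-w|$, and changes its $\mu$-integral by $O(\delta^2)$. Apply the uniform law of large numbers to this kernel, and the ordinary law to $\log|w|$. For small $\delta$ and large $N$, some sample satisfies
$$t\log|f|\le h_1+\epsilon\quad\text{on }|z|\le R',\qquad t\log|f(0)|\ge V-2\epsilon .$$
At the cost of another $\epsilon$, replace $f$ by a Taylor polynomial. This polynomial does not depend on $U$.

Define the real polynomial
$$F(z)=\big(f(z)\overline{f(\bar z)}\big)^{\lfloor tL/4\rfloor}.$$
The bounds in (2) are nonnegative and invariant under conjugation. Hence $(2/L)\log|F|$ satisfies them on $|z|\le R'$, with $3\epsilon$ in place of $\epsilon$. By continuity of $f$, it is at least $V-4\epsilon$ on a fixed interval $[-s_0,s_0]$ for large $U$.

**Truncation.** Write $F=\sum_jF_jz^j$, and let $g$ be its truncation at degree $D=\lfloor\vartheta^2R'^2L\rfloor$. On $|z|\le R'$ we have $|F(z)|\le U^{3/2}e^{\vartheta^2L|z|^2/2}$.

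Cauchy's estimate at radius $R'$ gives
$$|F-g|\le2U^{3/2}e^{-(D+1)/2}=o(1)\qquad\text{on }|z|\le R'/e,$$
provided $R'$ is large. Shrink $s_0$ so that $\vartheta^2|z|^2\le(1-6\eta)|z-s|^2+\epsilon$ whenever $|s|\le s_0$. All the claimed bounds then hold on this disc.

For $j\le D$, Cauchy's estimate at radius $\sqrt{j/(\vartheta^2L)}$ gives $|F_jz^j|\le U^{3/2}e^{\vartheta^2L|z|^2/2}$ for every $z$. Thus $|g(z)|^2\le U^{4+\vartheta^2|z|^2}$. If $R'$ is large in terms of $R$ and $\eta$, this is at most $U^{(1-6\eta)|z-s|^2}$ for $|z|\ge R'/e$ and $|s|\le R$.

The polynomial $g$ is a truncated power of a fixed polynomial, so it is computable in polynomial time. Since $\mathcal G$ is finite, $C_1$ and $s_0$ can be chosen uniformly. ∎

### A.3 Proof of Lemma 4.2

We use the following bound of Hsu et al. (2012). A centered subgaussian vector $\xi\in\mathbb R^d$ with variance proxy $v$ satisfies $\mathbb P(\|\xi\|^2>v(2d+3t))\le e^{-t}$.

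**Screening.** Write $s_u=s(\theta_u)$, $\xi=Y_u-\theta_u$ and $\xi'=Y_u'-\theta_u$. Then
$$\Delta(\hat s_u-s_u)=\langle\theta_u-c,\xi+\xi'\rangle+\langle\xi,\xi'\rangle .$$
With probability $1-O(U^{-2})$, these two terms are $O(\sigma\sqrt L\|\theta_u-c\|)$ and $O(\sigma^2\sqrt{dL})$. For the second, condition on $\xi'$. Moreover, $\|\theta_u-c\|^2\le d\sigma^2(1+|s_u|)$. Hence, with probability $1-o(1)$, all users satisfy
$$|\hat s_u-s_u|\le O\big(\sqrt{1+|s_u|}\big)\le|s_u|/2+C_0, \tag{3}$$
where $C_0$ depends only on $\eta$.

On this event, every member is kept and every kept outsider has $s_u\in I$. We condition on the $Y_u,Y_u'$, which are independent of the $X_u^b$.

**Second moments.** Let $\zeta$ be a standard complex Gaussian vector. For a kept user, the polynomial extension of $G$ satisfies $G(\theta_u+\sigma\zeta)=g(s_u+W)$. Here $W$ is as in Lemma B.3, with $\mu=(\theta_u-c)/\sigma$ and $\|\mu\|^2\le(\eta+o(1))d$.

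Set $A_u=U^{2-\beta+\eta}$ for members and $A_u=U^{1+\eta}$ for outsiders. Let $x_0=2\sqrt{C_1}$. Then
$$|g(s_u+w)|^2\le A_uU^{(1-6\eta)|w|\min(|w|,x_0)}.$$
For $|w|\le x_0$ this is Lemma 4.1. For larger $|w|$, a polynomial of degree at most $C_1L$ exceeds its maximum on the circle of radius $x_0$ by a factor at most $(|w|/x_0)^{C_1L}$. The bound follows because $2C_1\log(|w|/x_0)\le x_0(|w|-x_0)/2$.

Since $(1+\eta)(1-6\eta)<1-3\eta$, Lemma B.3 gives
$$\mathbb E|g(s_u+W)|^{2(1+\eta)}=O(A_u^{1+\eta}).$$
Apply Lemma B.2 to $G$ and to each coordinate of $(\theta-\theta^*)G$. By the choice of $B$, the factor in that lemma is at most $U^\eta$. For every fixed $p$, the $L^p$ norm of $\|\theta_u-\theta^*+\sigma\zeta\|^2$ is $O(d\sigma^2)$. Hölder's inequality therefore yields
$$\mathbb E\hat G_u^2+\sigma^{-2}\,\mathbb E\|\hat H_u-\theta^*\hat G_u\|^2=O(dU^\eta A_u).$$

**Summation.** For a member, $\hat G_u$ has mean $G(\theta^*)$ and $\hat H_u-\theta^*\hat G_u$ has mean zero. For a kept outsider, these means have size at most $U^{\eta/2}$ and $O(\sigma\sqrt d\,U^{\eta/2})$. Put $M=m'/U^\beta$. By independence, Chebyshev's inequality and $d=U^{o(1)}$, with probability $1-o(1)$,
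$$|S_G-m'G(\theta^*)|+\sigma^{-1}\|S_H-\theta^*S_G\|\le U^{1+2\eta}\max(1,M). \tag{4}$$

Write $\mathcal E=\mathcal E(\kappa,\beta)\ge8\eta$. If $M<1$, then (4) and the test in Step 4 show that any returned ball contains $\theta^*$.

If $M\ge1$, Lemma 4.1 gives $m'|G(\theta^*)|\ge MU^{1+\mathcal E/2-\eta/2}$. By (4), $|S_G|$ is at least half of this. Hence a ball is returned, and its center is within $2\sigma U^{5\eta/2-\mathcal E/2}$ of $\theta^*$. This is less than its radius for large $U$. ∎

### A.4 Proof of Theorem 4.3

**Actions.** The adapted matrix Chernoff bound (Tropp, 2011, Theorem 3.1) states the following under Assumption 3.1. A Gram matrix of $N$ actions has least eigenvalue below $(1-t)\lambda N$ with probability at most $de^{-t^2\lambda N/2}$. Since $\lambda n/B\gg L$, a union bound gives (1).

With probability $1-o(1)$, each $\mathcal S_i$ also contains at least $m/4$ members. Condition on the actions and the split. We will use
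$$\gamma^2/\Delta\to(1-2\eta)k,\qquad\sigma\sqrt L=o(\gamma).$$

Call $(\kappa,\beta)\in\mathcal G$ *safe* if $\kappa\le(1-10\eta)k$. For such a pair, $\kappa/(1-7\eta)\le(1-3\eta)k$. Call the pair *good* if it is safe and $\beta<\alpha$. Suppose first that a good pair exists.

**Anchor Phase.** Fix $K$ members of $\mathcal S_0$, and let $c$ be the average of their $Y_u$. The vector $c-\theta^*$ has variance proxy at most $\eta\sigma^2/4$. With probability $1-o(1)$,
$$\|c-\theta^*\|^2\le\eta d\sigma^2,\qquad|\langle c-\theta^*,\theta_u-\theta^*\rangle|\le O(\sigma\sqrt L)\,\|\theta_u-\theta^*\|\quad\text{for all }u.$$
Choose the grid value $q$ within $\sigma^2$ of $\|c-\theta^*\|^2$. Then $s(\theta^*)=o(1)$, and all outsiders have $s(\theta_u)\ge(1-2\eta)k-o(1)$. By Lemma 4.2 with a good pair, the list contains a point $c^*$ within $\sigma$ of $\theta^*$.

The list has size $U^{O(1)}$ and is independent of $Y_{u_{\rm test}}$. By the definition of $\hat c$ and a subgaussian union bound,
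$$\|\hat c-c^*\|^2\le2\langle\hat c-c^*,Y_{u_{\rm test}}-c^*\rangle\le O(\sigma\sqrt L)\,\|\hat c-c^*\|.$$
Thus $\|\hat c-\theta^*\|=o(\gamma)$ with probability $1-o(1)$.

**Pooling Phase.** The point $\hat c$ is independent of the rewards in $\mathcal S_2$. Lemma 4.2 therefore applies with $c=\hat c$ and $q=0$ to every safe pair. All balls returned by safe pairs contain $\theta^*$, and every good pair returns one. The first ball also contains $\theta^*$, since $d=U^{o(1)}$.

These balls precede all the others, so they belong to the segment chosen in Step 5. The smallest ball of that segment meets each of them. Hence, for every good pair,
$$\|\hat\theta-\theta^*\|\le3\sigma U^{3\eta-\mathcal E(\kappa,\beta)/2}.$$
Whether or not a good pair exists, the first ball gives $\|\hat\theta-\theta^*\|\le3\sigma U^\eta$.

Take the largest exponent of a good pair, or zero if there is none. By Lemma 3.4, it tends to $\mathcal E(k,\alpha)$ as $\eta\to0$, uniformly in $(k,\alpha)$. The bound follows from $\mathrm{SubOpt}\le2\|\hat\theta-\theta^*\|$.

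**Running time.** The U-statistic of $\|\theta-c\|^{2j}$ is the average of
$$\prod_{\{b,b'\}}\langle X_u^b-c,X_u^{b'}-c\rangle$$
over all matchings with $j$ edges on $\{1,\dots,B\}$. For $(\theta-c)\|\theta-c\|^{2j}$, one also selects an unmatched index. Dynamic programming over subsets computes these averages in $2^B\operatorname{poly}(B,d)=U^{O(1)}$ operations. There are $U^{O(1)}$ calls to Pool. ∎

### A.5 Proof of Theorem 5.1

**Reduction.** Draw actions uniformly from $\{\sqrt{\lambda d}\,e_i\}_{i\le d}$, use $N(0,1)$ noise, and take $\mathcal A_{\rm test}=\{\pm e_1\}$. Each user has exactly $n$ samples.

Since $n/d\ge\lambda n\gg L$, with probability $1-o(1)$ no user sees any action more than $(1+o(1))n/d$ times. Giving the learner that many observations of each action only helps it. By sufficiency, we may assume that it observes $X_u\sim N(\theta_u,\sigma_0^2I)$, with $\sigma_0^{-2}=(1+o(1))\lambda n$. From now on we measure lengths in units of $\sigma_0$. The squared gap becomes $(k+o(1))\sqrt{2dL}$.

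Fix $k'>k$ and $\epsilon>0$. Set
$$\tau=U^{-(\mathcal E(k',\alpha)+\epsilon)/2},\qquad b=\sqrt{2L/d},\qquad p=1.005\,m/U,\qquad c_0=10^{-3}.$$
Let $R_U\to\infty$ so slowly that $R_U\le L$, $R_Ub\to0$ and $R_U\gamma^2\to0$.

A user of *type* $(t,s)$ has preference vector $(t,v)$, with $v\sim N(0,\frac{bs}{1-bs}I_{d-1})$. Its observation has density
$$P_{t,s}=N(t,1)\otimes N\big(0,(1-bs)^{-1}I_{d-1}\big).$$
Members will have type $(\pm\tau,0)$. Outsiders will have types in $T=[-1,1]\times[k',R_U]$.

Let $\Gamma$ be a grid of mesh $1/L$ in $[k',R_U]$. Define
$$Q=pP_{0,0}+\frac1{|\Gamma|}\sum_{s\in\Gamma}P_{0,s},\qquad\|f\|_*^2=\int\frac{f^2}{Q}.$$

**Claim.** For large $U$, there is a signed measure $\omega$ on $T$, of total variation norm at most $c_0$, such that
$$\Big\|p(P_{\tau,0}-P_{-\tau,0})-\int P_{t,s}\,d\omega\Big\|_*\le c_0/\sqrt U. \tag{5}$$

*Proof of the claim.* Suppose it fails along a subsequence. The map $(t,s)\mapsto P_{t,s}$ is continuous in the Hilbert norm $\|\cdot\|_*$. The integrals in (5) therefore form a compact convex set. Separate $p(P_{\tau,0}-P_{-\tau,0})$ from the closed $c_0/\sqrt U$-neighborhood of this set.

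After normalization, we obtain a function $w$ such that $F(t,s)=\int wP_{t,s}$ satisfies
$$|F|\le1\text{ on }T,\qquad\int w^2Q\le U,\qquad p\big(F(\tau,0)-F(-\tau,0)\big)\ge c_0 .$$

The density formula extends $F(t,z)$ holomorphically to $t\in\mathbb C$ and $|z|<1/(4b)$. Gaussian integration gives
$$\int\frac{|P_{t,z}|^2}{P_{0,s}}=e^{|t|^2}\left(1+\frac{b^2|z-s|^2}{(1-bs)(1-2bx+bs)}\right)^{(d-1)/2}\le e^{|t|^2}U^{|z-s|^2+o(1)},$$
uniformly for bounded $z$ and $s$. We also have $\int w^2P_{0,s}\le U|\Gamma|$ for $s\in\Gamma$, and $\int w^2P_{0,0}\le U/p$. By Cauchy–Schwarz, locally uniformly in $z$,
$$|F(t,z)|^2\le e^{|t|^2}U^{\psi_{k',\alpha}(z)+o(1)}. \tag{6}$$

Define
$$g(z)=\frac{F(\tau,z)-F(-\tau,z)}{2\tau},\qquad h_U=\frac2L\log|g|.$$
The function $h_U$ is subharmonic and has three properties.

First, (6) and Cauchy's estimate in $t$ give $h_U\le\psi_{k',\alpha}+o(1)$ locally uniformly.

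Second, $h_U\le o(1)$ locally uniformly on $[k',\infty)$. Indeed, for $s$ in a bounded part of this ray, (6) bounds the $j$th Taylor coefficient of $F(\cdot,s)$ by $U(e/j)^{j/2}$. The tail beyond degree $\lceil L\rceil$ and its derivative are thus $o(1)$ on $[-1,1]$. The remaining polynomial is bounded by $2$ there. By Markov's inequality for polynomials, its derivative is at most $2\lceil L\rceil^2$. Hence $|g(s)|=O(L^2)$.

Third, $g(0)\ge c_0/(2p\tau)$, which gives
$$h_U(0)\ge2(1-\alpha)+\mathcal E(k',\alpha)+\epsilon-o(1)\ge V(k',\alpha)+\epsilon-o(1).$$

Let $h$ be the upper semicontinuous regularization of $\limsup h_U$. For a sequence that is locally uniformly bounded above, this regularization is subharmonic (Ransford, 1995, Theorem 3.4.3). The first property gives $h\le\psi_{k',\alpha}$. By the second property and Lemma B.1, $h_U(z)\le o(1)+O(\sqrt{|z-s|})$ near each $s\ge k'$. Thus $h(s)\le0$, and $h$ is admissible. The third property now contradicts the definition of $V$. This proves the claim.

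**Two priors.** Reflection of the first coordinate preserves $Q$ and negates $P_{\tau,0}-P_{-\tau,0}$. We may therefore take $\omega$ odd in $t$. Its positive and negative parts $\omega^+,\omega^-$ then have equal mass. Define distributions over types by
$$\pi_\pm=p\,\delta_{(\pm\tau,0)}+\omega^\mp+\big(1-p-\omega^+(T)\big)\operatorname{Unif}(\{0\}\times\Gamma).$$
The last coefficient is at least $0.004$. Under hypothesis $\pm$, the test user has type $(\pm\tau,0)$, and the other types are drawn independently from $\pi_\pm$.

With probability $1-o(1)$, the resulting instance belongs to our class. There are at least $m$ members by binomial concentration. Since $d\gg L$, all $\|v_u\|^2$ and $\|v_u-v_{u'}\|^2$ are within a factor $1+o(1)$ of their means given the types. As $k'>k$, all distinct preference vectors are separated by the required gap. In the original units, their norms are $O(\gamma\sqrt{R_U})=o(1)$.

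Let $P_\pm$ be the observation densities under $\pi_\pm$. Since $P_{\tau,0}+P_{-\tau,0}\ge P_{0,0}$, we have $P_++P_-\ge0.008\,Q$. By (5),
$$\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\int\frac{(P_+-P_-)^2}{P_++P_-}\le\frac{125c_0^2}{U}.$$
Squared Hellinger distance is subadditive over independent users, and the test user contributes $O(\tau^2)=o(1)$. The two data distributions are therefore within total variation distance $0.02$.

Every algorithm thus selects the wrong action with average probability at least $0.49$, losing $2\tau\sigma_0$. Discard the $o(1)$ probability of an invalid instance. Finally, take $k'$ close to $k$ and $\epsilon$ small, using Lemma 3.4. ∎

### A.6 Proof of Theorem 5.3

Let $h_0$ be the function in Lemma B.4.

**Part (a).** Since $1+y^2\le\psi_{k,1}$, the function $h_0(z-k)$ is admissible. This gives the lower bound. The upper bound follows from Lemma 3.4.

**General bounds.** Write $\psi_{k,\alpha}(z)=\chi(x)-x^2+y^2$, where
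$$\chi(x)=1+x^2+\min\{(k-x)_+^2,\ 1-\alpha+x^2\}.$$
The two branches cross at $x^*=(k^2-1+\alpha)/(2k)$. The convex envelope $\varphi$ of $\chi$ is their common tangent on $[x^*-k/4,\,x^*+k/4]$, and it equals $\chi$ elsewhere. For $k^2\ge2(1-\alpha)/3$, this gives
$$\varphi(0)=2-\alpha-\frac{(2-2\alpha-k^2)_+^2}{8k^2}. \tag{7}$$

If $h$ is admissible, then $h+\operatorname{Re}z^2$ is subharmonic and at most $\chi(x)$. By the three-lines theorem, its supremum over $y$ is convex in $x$. Hence $V\le\varphi(0)$. Equation (7) and monotonicity give $k^*\ge\sqrt{2-2\alpha}$. Lemma 3.4 gives $k^*\le\sqrt{2-\alpha}$.

**Part (b).** Consider
$$h(z)=\varphi(x)-1-x^2+h_0(z-k).$$
On $x>x^*+k/4$, it equals $(k-x)_+^2+h_0(z-k)$. On $x<k-2/\pi$, it equals $\varphi(x)-\operatorname{Re}z^2$. Both expressions are subharmonic. These two half-planes cover $\mathbb C$, because
$$k-x^*-\frac k4=\frac k4+\frac{1-\alpha}{2k}\ge\sqrt{\frac{1-\alpha}2}>\frac2\pi .$$
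Moreover, $h\le\psi$ and $h=0$ on $[k,\infty)$. Hence $h$ is admissible.

When $k^2\ge2(1-\alpha)/3$, we have $k>2/\pi$, so $h(0)=\varphi(0)$. Equation (7) then gives the stated formula. The formula vanishes for $k\le\sqrt2(1-\sqrt\alpha)$, and this endpoint lies in the range of (7) because $\alpha\le1/4$. Monotonicity covers all smaller $k$. ∎

### A.7 Proof of Proposition 5.4

Let $\sigma_0^2=1/(\lambda n)$. Take exactly $m$ members at $\theta^*=0$. Place the outsiders at $\sigma_0e_1+\gamma v_u$, where the $v_u\perp e_1$ are unit vectors with pairwise distances at least $1$. Such vectors exist because $d\gg L$.

Write $\varrho^2=\sigma_0^2(d-b\sqrt{2dL})$, and pass to a subsequence on which $b$ converges in $[-\infty,\infty]$. Let $S=(\|X_u'\|^2/\sigma_0^2-d)/\sqrt{2dL}$. The chi-square moment generating function gives
$$L^{-1}\log\mathbb Ee^{tLS}\to ts+t^2/2,$$
with $s=0$ for members and $s=k$ for outsiders. By the Gärtner–Ellis theorem, the expected numbers selected are $U^{\alpha-b_+^2/2+o(1)}$ and $U^{1-(k+b)_+^2/2+o(1)}$. Each count concentrates if its exponent is positive, and is at most $U^{o(1)}$ with probability $1-o(1)$ otherwise.

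Suppose $N$ users are selected, including $N'$ outsiders. The first coordinate of the error is Gaussian with mean $\sigma_0N'/N$ and variance $\sigma_0^2/N$. With probability $1-o(1)$, its size is at least $\sigma_0\max(N'/N,N^{-1/2})/L$. Substituting the counts gives $\mathcal E_{\rm pool}$, since $b<0$ is no better than $b=0$.

For $\alpha=1$ and $k<1$, the maximum is attained at $b=\sqrt{2+2k^2}-2k>0$. Hence $\mathcal E_{\rm pool}<1$, which settles the case $k\ge2/\pi$. For $k\le2/\pi$, convexity gives $\sqrt{2+2k^2}\le1.415+0.42k$. Therefore
$$\mathcal E_{\rm pool}\le k(2.83-2.16k)\le1.25\sqrt k<\sqrt{\pi k/2}\le\mathcal E(k,1).\qquad∎$$

## B Technical Lemmas

**Lemma B.1 (Slit Disc).** Let $h$ be subharmonic near the disc $|z-s|\le r$. Suppose that $h\le M$ on the disc, where $M\ge0$, and that $h\le0$ on $[s,s+r]$. Then $h(z)\le(4M/\pi)\sqrt{|z-s|/r}$ on the disc.

*Proof.* The map $\zeta=\sqrt{(z-s)/r}$ sends the slit disc to the upper half-disc. The harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $1$ on the arc and $0$ on the diameter. It is at most $\frac4\pi\arctan|\zeta|$. Apply the maximum principle. ∎

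The next lemma combines Hoeffding's decomposition with Bargmann's norm identity. A standard complex Gaussian vector $\zeta$ has independent $N(0,1/2)$ real and imaginary coordinates.

**Lemma B.2 (Second Moment of a U-Statistic).** Let $X^1,\dots,X^B$ be independent, with mean $\theta$ and covariances at most $B\sigma^2I$. If $f$ is a real polynomial of degree $D\le B/2$, then
$$\mathbb E\hat f^2\le e^{D^2/B}\,\mathbb E|f(\theta+\sigma\zeta)|^2 .$$

*Proof.* The statistic $\hat f$ is the unique symmetric multi-affine function of $B$ vectors whose diagonal is $f$. We may therefore compute it from the expansion $f(\theta+v)=\sum_j\langle T_j,v^{\otimes j}\rangle$, with $T_j$ symmetric:
$$\hat f=\sum_j\binom Bj^{-1}\sum_{|S|=j}\Big\langle T_j,\bigotimes_{b\in S}(X^b-\theta)\Big\rangle .$$
Terms with different $S$ are orthogonal. Hence
$$\mathbb E\hat f^2\le\sum_j\binom Bj^{-1}(B\sigma^2)^j\|T_j\|_F^2\le e^{D^2/B}\sum_jj!\,\sigma^{2j}\|T_j\|_F^2 .$$
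By orthogonality of complex Gaussian monomials, the last sum equals $\mathbb E|f(\theta+\sigma\zeta)|^2$. ∎

**Lemma B.3 (Complex Tail Bound).** Fix $\eta\in(0,1/20]$ and $x_0>0$. Suppose $L=o(d)$, and let $\mu\in\mathbb R^d$ satisfy $\|\mu\|^2\le(\eta+o(1))d$. Define
$$W=\frac{\sum_i(2\mu_i\zeta_i+\zeta_i^2)}{\sqrt{2dL}}.$$
For large $U$ and all $x\ge0$, we have $\mathbb P(|W|\ge x)\le C_\eta U^{-(1-3\eta)x\min(x,x_0)}$.

*Proof.* Fix a phase $\phi$ and $0\le t<1$. Rotate each $\zeta_i$ by $e^{i\phi/2}$ and integrate its real and imaginary parts. This gives
$$\mathbb E\exp\big(t\sqrt{2dL}\operatorname{Re}(e^{i\phi}W)\big)\le(1-t^2)^{-d/2}\exp\frac{t^2\|\mu\|^2}{1-t}.$$
Take $t=x'\sqrt{2L/d}$ with $x'=\min(x,x_0)$. The right side is then at most $U^{(1+2\eta+o(1))x'^2}$. A fixed finite set of phases always contains one with $\operatorname{Re}(e^{i\phi}W)\ge(1-\eta/4)|W|$. Markov's inequality and a union bound finish the proof. ∎

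The last construction uses the classical hodograph method for free-boundary problems.

**Lemma B.4 (An Explicit Subharmonic Function).** There is a subharmonic function $h_0\le1+y^2$ on $\mathbb C$ that vanishes on $[0,\infty)$ and equals $1+y^2$ for $x\le-2/\pi$. For $0<k\le2/\pi$, it satisfies $h_0(-k)\ge\sqrt{\pi k/2}$.

*Proof.* For $\operatorname{Re}p>0$, let $A(p)=\pi/2-\arctan p$ and define
$$Z(p)=\frac2\pi\big(pA(p)-1\big),\qquad\Phi(p)=\frac2\pi\big((1-p^2)A(p)+p\big).$$
Differentiation gives $\Phi'=-2pZ'$. The boundary values at $p=it$ are
$$\begin{aligned}
|t|<1:&\quad Z=\tfrac2\pi(t\operatorname{artanh}t-1)+it,&&\operatorname{Re}\Phi=1+t^2,\\
|t|>1:&\quad Z=\tfrac2\pi\big(t\operatorname{artanh}(1/t)-1\big)>0,&&\operatorname{Re}\Phi=0 .
\end{aligned}$$
Also $Z,\Phi\to0$ as $p\to\infty$, and $\operatorname{Re}Z\to+\infty$ as $p\to\pm i$.

Let $\Omega=\{|y|<1,\ x>\frac2\pi(y\operatorname{artanh}y-1)\}$. The boundary values trace $\partial\Omega$ and each side of $[0,\infty)$ exactly once. By the argument principle, $Z$ maps the right half-plane conformally onto $\Omega\setminus[0,\infty)$.

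Set $h_0(Z(p))=\operatorname{Re}\Phi(p)$. Extend $h_0$ by $0$ on $[0,\infty)$ and by $1+y^2$ outside $\Omega$. The result is continuous. In $\Omega\setminus[0,\infty)$ it is harmonic, with gradient $(-2\operatorname{Re}p,\ 2\operatorname{Im}p)$.

On $\partial\Omega$, this gradient agrees with that of $1+y^2$. Across $(0,\infty)$, the derivative in $y$ jumps upward. The single point $0$ is removable. Hence $h_0$ is subharmonic. It decreases in $x$ inside $\Omega$, so $h_0\le1+y^2$.

For real $p>0$, put $k=-Z(p)$. Then $\frac{d}{dk}h_0(-k)=2p$. The ratio $h_0(-k)/\sqrt k$ is therefore nonincreasing provided $4pk\le\Phi(p)$. With $v=1/p$, this condition reads $\arctan v\ge3v/(3+v^2)$. It holds because the difference vanishes at $0$ and has derivative
$$\frac{4v^4}{(1+v^2)(3+v^2)^2}\ge0.$$
The claim follows from $h_0(-2/\pi)=1$. ∎
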